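# The Tolerant Bulk Law: Why One Batch Finds the Volatile Head, and How to Free Muon from It

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent optimisers improve on Muon by taking larger steps along the trailing singular directions of the momentum buffer. They rely on the observation that this *bulk* has low curvature on unseen data, even when the leading *head* is very sharp. We prove this for Fisher-type curvature, with no model of the network. For Gaussian gradient noise with **any covariance** and any stored buffer, the out-of-sample root curvatures of all directions below a level $\omega$ sum in expectation to at most $\sqrt{8\pi}$ times the expected nuclear norm of the noise *clipped at* $\omega$. The bound has no dimension factor, needs no spectral gap, includes all interactions between directions, and stays finite as the head becomes infinitely sharp. A companion theorem holds for **every dataset**, with no distributional assumption, and gives a matrix analogue of Peres's noise-stability theorem for Muon's update. Both follow from one sharp inequality for matrices moving on an ellipse. We then show that a two-level allocation, chosen by out-of-sample probing, satisfies a non-convex guarantee of the usual Muon form in which the leading singular values of the noise and the gradient are removed. No allocation with a bounded bulk-to-head ratio can match this guarantee while keeping the loss bounded.

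## 1 Introduction

Muon (Jordan et al., 2024) moves the same distance along every singular direction of its momentum buffer. Wu et al. (2026a) tested this choice by probing each direction on held-out data. They found a *volatile head* that limits the step size and a *tolerant bulk* that admits much larger steps. Their optimiser SAMuon amplifies the bulk by a factor $\gamma$ and saves 13–24% of the training tokens.

It is not clear why this should work. The singular directions come from one noisy matrix, while their curvature is measured on other data. A small overlap with a very sharp direction makes a bulk direction sharp too. The sharp directions need not lie in a fixed row or column space, and a particular batch may barely excite them. Finally, directions that are safe separately may be unsafe together, an issue that Wu et al. leave open. Existing analyses avoid these difficulties by assuming a model of the landscape, or they pay for the head in full. We therefore ask: **must the bulk be tolerant in every landscape, and can an optimiser use it at a rate that does not depend on the head?**

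We answer both questions positively, for curvature measured by the variance of per-example gradients. Let $\mathbf M$ be the buffer, $\mathbf N$ its Gaussian sampling noise, and $q_d$ the standard deviation of fresh noise along the $d$-th singular direction of $\mathbf M$. Our main result is the **tolerant bulk law**
$$
\mathbb E\sum_{d:\ \sigma_d(\mathbf M)\le\omega}q_d\ \le\ \sqrt{8\pi}\ \mathbb E\sum_d\min\{\sigma_d(\mathbf N),\omega\}\qquad\text{for every }\omega>0 .
$$
A noise direction of any size adds at most $\omega$ to the sum on the right.

**Our contributions:**

**1) A law for the out-of-sample spectrum.** We prove the bound above for every mean and covariance (Theorem 4.2). For every covariance, the head of a single noise sample is within a factor of six of the best possible head (Corollary 4.3). The law also yields a profile whose root-curvature bound grows like $\log\gamma$ in the amplification (Corollary 4.5).

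**2) A distribution-free counterpart.** For an arbitrary dataset split at random, we prove a version of the law and an optimal $J^{-1/2}$ dependence on the number $J$ of examples (Theorem 4.4). For rank-one per-example gradients, it bounds the effect of the bulk on a held-out example.

**3) Convergence that does not depend on the head.** We analyse Trimmed Muon, a stateless two-level allocation. If the noise has $r$ outlying singular values, its sample complexity does not depend on their size (Theorem 5.3). We prove a separation from SGD, Muon and every fixed-$\gamma$ profile (Theorem 5.4).

## 2 Related work

**Spectral allocation and its theory.** Head suppression and bulk amplification appear in Spectra (Huang et al., 2026), Freon and truncated SGD (Shumaylov et al., 2026), DynMuon (Wu et al., 2026b), SAMuon (Wu et al., 2026a) and BulkBoost (Chaitanya et al., 2026). The DynMuon analysis assumes that gradient and curvature are aligned. The BulkBoost criterion is first order in the amplification and does not bound its admissible size. Closest to our work, Paquette et al. (2026) derive the dynamics of spectral optimisers for Gaussian least squares with Kronecker covariance, and Chen et al. (2026) treat orthogonal associative memories. Those results are finer than ours within their models. Ours need no structure on the covariance.

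**Convergence guarantees for Muon.** General analyses use a global smoothness constant and a norm of the whole noise (Pethick et al., 2025; Shen et al., 2025; Hübler et al., 2026). A single sharp direction makes both arbitrarily large. The SAMuon guarantee is of this type and worsens as $\gamma$ grows. To our knowledge, Theorem 5.3 is the first guarantee for a spectral allocation that is uniform in the size of the head under arbitrary noise covariance.

**Mathematical antecedents.** Flanders (1962) showed that a matrix of maximal rank in a linear space of matrices has the following property: every other member vanishes between its left and right kernels. Theorem 4.2 is a quantitative version for a random matrix. It also resembles the range-finder bounds of Halko et al. (2011), which concern independent Gaussian columns. Lemma 4.1 is a clipped matrix form of the arc-length lemma of Spijker (1991). It serves the purpose of spectral averaging (Simon and Wolff, 1986) without a sign-definite perturbation. Its proof uses the classical link between trace-class Hankel operators and smoothness (Peller, 2003).

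We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986), which Kane (2011) applied to noise sensitivity, and its Pauli-matrix analogue (Ben Efraim and Lust-Piquard, 2008). Scalar relatives of Theorem 4.4 are the theorem of Peres (2004) and the asymptotic Gotsman–Linial bound (OpenAI, 2026). We borrow from that line of work the idea of bounding sensitivity by a commutator with a degree filtration.

## 3 Preliminaries

Matrices are real and $m\times n$ with $m\le n$, unless stated otherwise. We write $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the nuclear and spectral norms, and $C$ for absolute constants. Fix a measurable singular value decomposition (SVD) $\mathbf M=\sum_{d\le m}\sigma_d\boldsymbol u_d\boldsymbol v_d^\top$ with $\sigma_1\ge\dots\ge\sigma_m$. A *spectral allocation* is an update $\sum_ds_d\boldsymbol u_d\boldsymbol v_d^\top$. Muon takes all $s_d$ equal.

**The probing protocol.** Fix a checkpoint and its stored buffer. Adding a batch gradient $\mathbf G$ with momentum $\mu$ gives
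$$
\mathbf M=\mathbf M_0+\mathbf N,\qquad \mathbf N=(1-\mu)(\mathbf G-\mathbb E\mathbf G).
$$
The fixed matrix $\mathbf M_0$ contains the stored buffer and the true gradient. For an independent copy $\mathbf N'$ of $\mathbf N$, define the *out-of-sample root curvature*
$$
q(\mathbf O)=\big(\mathbb E_{\mathbf N'}\langle\mathbf N',\mathbf O\rangle^2\big)^{1/2},\qquad q_d=q(\boldsymbol u_d\boldsymbol v_d^\top).
$$
At batch size $B$, the quantity $Bq(\mathbf O)^2/(1-\mu)^2$ is the variance of a per-example derivative along $\mathbf O$. For cross-entropy with labels that follow the model, this is exactly the Fisher, or Gauss–Newton, curvature (Martens, 2020). Since $q$ is a seminorm,
$$
q\Big(\sum_ds_d\boldsymbol u_d\boldsymbol v_d^\top\Big)\le\sum_d|s_d|\,q_d. \tag{1}
$$
A bound on a sum of the $q_d$ therefore covers all cross-probe interactions.

**Trimmed and clipped nuclear norms.** Define
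$$
\operatorname{tail}_r(\mathbf X)=\sum_{d>r}\sigma_d(\mathbf X),\qquad K_\omega(\mathbf X)=\sum_d\min\{\sigma_d(\mathbf X),\omega\}=\min_{r\ge0}\big[r\omega+\operatorname{tail}_r(\mathbf X)\big].
$$
The first is the nuclear distance to the matrices of rank at most $r$. Hence, for real or complex matrices,
$$
\operatorname{tail}_{r+s}(\mathbf X+\mathbf Y)\le\operatorname{tail}_r(\mathbf X)+\operatorname{tail}_s(\mathbf Y),\qquad K_\omega(\mathbf X+\mathbf Y)\le K_\omega(\mathbf X)+K_\omega(\mathbf Y). \tag{2}
$$
Also $K_\omega(\mathbf X)\le K_\omega(t\mathbf X)\le tK_\omega(\mathbf X)$ for $t\ge1$.

**Bulk projectors.** The soft projectors onto the bulk at level $\omega$ are
$$
\mathbf P_\omega(\mathbf M)=\omega(\mathbf M\mathbf M^\top+\omega^2\mathbf I)^{-1/2},\qquad\mathbf Q_\omega(\mathbf M)=\omega(\mathbf M^\top\mathbf M+\omega^2\mathbf I)^{-1/2}.
$$
They scale $\boldsymbol u_d$ and $\boldsymbol v_d$ by at least $1/\sqrt2$ when $\sigma_d\le\omega$. Thus, for every $\mathbf X$,
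$$
\sum_{d:\,\sigma_d\le\omega}|\boldsymbol u_d^\top\mathbf X\boldsymbol v_d|\le2\,\|\mathbf P_\omega(\mathbf M)\,\mathbf X\,\mathbf Q_\omega(\mathbf M)\|_*. \tag{3}
$$

## 4 A law for the out-of-sample spectrum

### 4.1 Methodology: an arc-length inequality

All results in this section rest on one deterministic statement.

**Lemma 4.1 (Arc Length in the Bulk).** *Let $\mathbf A(\theta)=\mathbf A_0+\mathbf A_1\cos\theta+\mathbf A_2\sin\theta$. For every $\omega>0$,*
$$
\frac1{2\pi}\int_0^{2\pi}\big\|\mathbf P_\omega(\mathbf A(\theta))\,\mathbf A'(\theta)\,\mathbf Q_\omega(\mathbf A(\theta))\big\|_*\,d\theta\ \le\ K_\omega(\mathbf A_1)+K_\omega(\mathbf A_2).
$$

The scalar case $A(\theta)=v\cos\theta$ shows the mechanism. A direction that moves with speed $v$ spends a fraction of order $\omega/v$ of its time in the bulk, so $v$ cancels. Both sides tend to $\omega$ as $v\to\infty$, so the constant is sharp. The lemma says that this cancellation survives when the singular vectors rotate and interact.

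### 4.2 Results: the bulk is tolerant in every landscape

**Theorem 4.2 (Tolerant Bulk Law).** *Let $\mathbf N,\mathbf N'$ be independent centred Gaussian matrices with the same arbitrary covariance. Let $\mathbf M=\mathbf M_0+\mathbf N$ for any fixed $\mathbf M_0$, and put $\kappa(\omega)=\mathbb EK_\omega(\mathbf N)$. For every $\omega>0$,*
$$
\mathbb E\,\|\mathbf P_\omega(\mathbf M)\,\mathbf N'\,\mathbf Q_\omega(\mathbf M)\|_*\le2\kappa(\omega),\qquad\mathbb E\sum_{d:\,\sigma_d\le\omega}q_d\le\sqrt{8\pi}\,\kappa(\omega).
$$
*Moreover $\kappa(\omega)\le2\,\mathbb EK_\omega(\mathbf M)$, so both quantities are controlled by the spectrum of the buffer itself.*

Applied to the block-diagonal matrix of all layers, the theorem also covers correlations between layers. Two features of the statement cannot be strengthened.

- **The first power of $q_d$ is the highest possible.** For a scalar $M=v\xi$ with $\xi$ standard normal, $\mathbb E[q_1^p\mathbf 1\{\sigma_1\le\omega\}]$ has order $\omega v^{p-1}$ as $v\to\infty$.
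- **Both projectors are needed.** For $\mathbf M=v\boldsymbol\xi\boldsymbol e_1^\top$ with $\boldsymbol\xi$ a standard Gaussian vector and $m\ge2$, the quantity $\|\mathbf P_\omega(\mathbf M)\mathbf N'\|_*$ has order $v$.

The law is also tight for each individual covariance. A *head of rank $r$* is a pair of orthogonal projections $\bar{\mathbf P},\bar{\mathbf Q}$ that each remove $r$ dimensions. The head and its rank may be random. Its *cost* is $\mathbb E[\|\bar{\mathbf P}\mathbf N'\bar{\mathbf Q}\|_*+2\omega r]$, which charges for the noise left behind and for each removed dimension.

**Corollary 4.3 (One Batch Finds the Head).** *Every head has cost at least $\kappa(\omega)$, even if it is chosen using the covariance. The head that removes the singular vectors of $\mathbf N$ with singular value above $\omega$ has cost at most $6\kappa(\omega)$.*

By this measure, tracking gradient covariances, as SOAP does (Vyas et al., 2024), can improve the choice of head by at most a constant factor.

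We now remove the Gaussian assumption. Let $\mathbf G_1,\dots,\mathbf G_J$ be arbitrary fixed matrices, the weighted per-example gradients. Uniform signs $x\in\{\pm1\}^J$ assign each example to the gradient batch ($x_i=1$) or to the held-out batch. Let $x^i$ be $x$ with sign $i$ flipped, and put
$$
\mathbf M(x)=\mathbf M_0+\sum_{i:\,x_i=1}\mathbf G_i,\qquad\mathbf S=\sum_ix_i\mathbf G_i,\qquad D_\omega=\mathbb E\sum_d\log\Big(1+\frac{\sigma_d(\mathbf S)}\omega\Big).
$$

**Theorem 4.4 (Distribution-Free Law).** *For all $\mathbf M_0,\mathbf G_1,\dots,\mathbf G_J$ and $\omega>0$, the following hold.*

*(i) The numbers $a_i(\omega)=\mathbb E\|\mathbf P_\omega(\mathbf M(x))\,\mathbf G_i\,\mathbf Q_\omega(\mathbf M(x^i))\|_*$ satisfy*
$$
\Big(\sum_ia_i(\omega)^2\Big)^{1/2}\le C\,\mathbb EK_\omega(\mathbf S).
$$

*(ii) The regularised Muon update $\mathbf O_\omega(\mathbf M)=\mathbf M(\mathbf M^\top\mathbf M+\omega^2\mathbf I)^{-1/2}$ satisfies*
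$$
\frac1J\sum_i\mathbb E\,\|\mathbf O_\omega(\mathbf M(x))-\mathbf O_\omega(\mathbf M(x^i))\|_*\le\frac{CD_\omega}{\sqrt J}.
$$

*(iii) Suppose every $\mathbf G_i$ has rank one. Draw $i$ uniformly, condition on $x_i=-1$, and let $\mathbf M=\mathbf M(x)$. For every $t>0$,*
$$
\Pr\Big[\|\mathbf P_\omega(\mathbf M)\,\mathbf G_i\,\mathbf Q_\omega(\mathbf M)\|_*>t\,\frac{\mathbb EK_\omega(\mathbf S)}{\sqrt J}\Big]\le\frac Ct+\frac{CD_\omega}{\sqrt J}.
$$

Parts (i) and (ii) allow gradients of any rank, including per-sequence Transformer gradients. Part (iii) covers any fully connected layer applied once per example. By (3), it bounds the effect on a held-out example of all bulk allocations at once. The choice $\mathbf G_i=\mathbf I$, $\mathbf M_0=-J\mathbf I/2$ and $\omega=\sqrt J$ attains (i) and (ii) up to constants.

### 4.3 How far the bulk can be amplified

Return to Theorem 4.2, with $\kappa_\infty=\mathbb E\|\mathbf N\|_*>0$. Muon's update has root curvature at most $\sqrt{\pi/2}\,\kappa_\infty$, with equality for $\mathbf M=\xi\mathbf I$. Amplifying it uniformly by $\gamma$ multiplies this by $\gamma$. The law identifies a much cheaper way to amplify.

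**Corollary 4.5 (A Model-Free Spectral Prior).** *For $\gamma\ge1$, let $s_d=\min\{\gamma,\ \kappa_\infty/\kappa(\sigma_d)\}$. Then $1\le s_1\le\dots\le s_m\le\gamma$, and*
$$
\mathbb E\,q\Big(\sum_ds_d\boldsymbol u_d\boldsymbol v_d^\top\Big)\le\sqrt{\pi/2}\ \kappa_\infty\,(1+4\log\gamma).
$$

For illustration, suppose the noise and the buffer both have singular values close to $1/d$. Before it reaches $\gamma$, the profile is about $(1+\log m)/(1+\log(m/d))$, which starts out linear in log rank. This resembles the shape used by SAMuon. It is not a derivation of the measured profile, which also depends on the gradient signal.

## 5 Trimmed Muon

### 5.1 A two-level allocation chosen by probing

Trimmed Muon gives the head a zero step and the bulk a common step. It chooses the split and the step size by the local-quadratic probe of Wu et al. (2026a). We analyse it for a differentiable, possibly non-convex loss $f$.

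**Assumption 5.1 (Gaussian Noise).** A batch of size $B$ at $\mathbf W$ returns $\nabla f(\mathbf W)+\mathbf N$. The noise is freshly drawn, centred and Gaussian, with an arbitrary covariance that may depend on $\mathbf W$. Write $q_{\mathbf W}$ for its root curvature and $\nu_r=\sqrt B\,\sup_{\mathbf W}\mathbb E\operatorname{tail}_r(\mathbf N)$.

**Assumption 5.2 (Fisher-Relative Smoothness).** The gap $\mathcal D=f(\mathbf W_1)-\inf f$ is finite. For some $L_0>0$ and $L_1\ge0$, and all $\mathbf W,\mathbf O$,
$$
f(\mathbf W+\mathbf O)\le f(\mathbf W)+\langle\nabla f(\mathbf W),\mathbf O\rangle+\tfrac12L_0\|\mathbf O\|_{\rm op}^2+\tfrac12L_1B\,q_{\mathbf W}(\mathbf O)^2.
$$

With $L_1=0$ this is ordinary spectral-norm smoothness. The last term permits arbitrarily large curvature wherever the per-example gradients vary. These directions may change freely with $\mathbf W$.

**Algorithm 1 (Trimmed Muon).** The inputs are $\mathbf W_1,L_0,L_1,B$ and a number $h\ge2$ of held-out batches. For $t=1,\dots,T$:

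1. Draw two batch gradients $\mathbf G,\mathbf G'$ and $\tau\sim\mathrm{Unif}[1,2]$. Set $\mathbf M=\frac12(\mathbf G+\mathbf G')+\frac12\sqrt{2\tau^2-1}\,(\mathbf G-\mathbf G')$.
2. From the SVD of $\mathbf M$, form $\mathbf O_j=\sum_{d>j}\boldsymbol u_d\boldsymbol v_d^\top$ for $0\le j<m$.
3. Draw $h$ held-out gradients. Let $\hat a_j$ and $\hat b_j^2$ be the sample mean and variance of their inner products with $\mathbf O_j$. Set $\hat\Lambda_j=L_0+L_1B\hat b_j^2$.
4. Among the $j$ with $\hat a_j>2\hat b_j$, choose one maximising $\hat a_j^2/\hat\Lambda_j$, and set $\mathbf W_{t+1}=\mathbf W_t-\hat a_j\mathbf O_j/(4\hat\Lambda_j)$. If there is none, set $\mathbf W_{t+1}=\mathbf W_t$.

Step 1 gives $\mathbf M$ the law of $\nabla f(\mathbf W_t)+\tau\mathbf N$. The random noise level lets Lemma 4.1 control in-sample refitting as well as out-of-sample curvature.

### 5.2 Algorithm analysis: convergence guarantee and separation

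**Theorem 5.3 (Head-Independent Convergence).** *There is an absolute constant $C$ with the following property. Under Assumptions 5.1 and 5.2, run Algorithm 1 with $h\ge C\log(2mT/\delta)$, where $0<\delta<1$. Fix any integer $r\ge0$ and any $\epsilon>0$ with $\epsilon\ge C\nu_r/\sqrt B$, and put*
$$
T_\epsilon=\mathcal D\Big(\frac{L_0}{\epsilon^2}+L_1B\Big),\qquad k=r\,\lceil C\log(2+T_\epsilon)\rceil.
$$
*With probability at least $1-\delta$, all but at most $C(T_\epsilon+\log(2/\delta))$ of the iterates $\mathbf W_1,\dots,\mathbf W_T$ satisfy*
$$
\operatorname{tail}_k\big(\nabla f(\mathbf W_t)\big)\le\epsilon.
$$

The algorithm is not given $r$. When the noise scales as $B^{-1/2}$ and $\epsilon\le\nu_r$, taking $B\asymp\nu_r^2/\epsilon^2$ gives the sample complexity
$$
\widetilde{\mathcal O}\left(\frac{\mathcal D\,(L_0+L_1\nu_r^2)\,\nu_r^2}{\epsilon^4}\right).
$$
At $r=0$ this is a bound of the usual Muon form on $\|\nabla f\|_*$. At $r\ge1$ the $r$ largest singular values of the noise disappear, including from the logarithms. The guarantee then concerns all but $k$ singular values of the gradient.

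A bounded ratio between bulk and head cannot achieve this. Call a method *$\gamma$-bounded*, for $\gamma\ge1$, if it keeps the usual zero-initialised momentum buffer and takes steps $\sum_ds_d\boldsymbol u_d\boldsymbol v_d^\top$ with $|s_d|\le\gamma|s_1|$. The coefficients may depend on $f$ and on everything observed so far. This class includes momentum SGD and exact-whitening Muon and SAMuon, with any schedule or line search.

**Theorem 5.4 (Bounded Profiles Are Limited by the Head).** *For every $m=n\ge3$, $B\ge1$ and $v>0$, there is a convex quadratic satisfying both assumptions with $L_0=L_1=1$, $\mathcal D=1/2$ and $\nu_1=0$, with the following property. Take any $\gamma$-bounded method with momentum $\mu\in[0,1)$, any $F\ge1$, and*
$$
T\le\frac{(1-\mu)\,v}{4\gamma\sqrt{2FB}}.
$$
*With probability at least $3/4$, either $f(\mathbf W_t)>F$ for some $t\le T$, or $\operatorname{tail}_k(\nabla f(\mathbf W_t))\ge1/4$ for all $t\le T$ and all $k\le(m-1)/2$.*

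Take $B=1$ and $m$ a large constant. By Theorem 5.3 and its proof, Trimmed Muon reaches accuracy $1/5$ on this instance in $\mathcal O(\log(2/\delta))$ steps without increasing the loss. This holds with probability $1-\delta$ for every $v$.

## 6 Discussion

**What the law explains.** An upper bound on the bulk's Fisher curvature, in terms of the clipped spectrum, requires no special property of Transformers. The exact shape of the measured profile does require further information. Transferring the law to the full Hessian also needs a condition such as Assumption 5.2.

**The cross-probe bound is a worst case.** Inequality (1) is an equality for a flat allocation when the probes are fully coherent. For square isotropic noise it loses a factor of order $\sqrt m$. Algorithm 1 measures the joint curvature, so it can use this slack although our guarantee does not.

**What remains open.** Theorems 4.2 and 4.4 allow any stored momentum, but Theorem 5.3 uses Gaussian noise and no momentum. Its constants are large, so it describes scaling and does not prescribe settings at current widths. We do not know whether the logarithm in $k$ is necessary, or whether Theorem 4.4(iii) extends to higher rank. We report no experiments.

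## 7 Conclusion

The trailing singular directions of a noisy buffer avoid the sharp directions of fresh noise, whatever the covariance. We proved this with a dimension-free bound, gave a distribution-free counterpart, and showed that out-of-sample probing turns it into a convergence rate that does not depend on the volatile head.

## Appendix A: Proof of the tolerant bulk law

### A.1 Proof of Lemma 4.1

**Step 1: Passing to Resolvents.** Put
$$
\mathcal H(\mathbf X)=\begin{pmatrix}0&\mathbf X\\\mathbf X^\top&0\end{pmatrix},\qquad\mathbf R_\omega(\mathbf X)=(\mathcal H(\mathbf X)-\mathrm i\omega)^{-1}.
$$
The resolvent is normal, with modulus $\omega^{-1}\operatorname{diag}(\mathbf P_\omega(\mathbf X),\mathbf Q_\omega(\mathbf X))$. Unitary invariance gives, for all $\mathbf X,\mathbf X',\mathbf E$,
$$
\omega^2\|\mathbf R_\omega(\mathbf X)\mathcal H(\mathbf E)\mathbf R_\omega(\mathbf X')\|_*=\|\mathbf P_\omega(\mathbf X)\mathbf E\mathbf Q_\omega(\mathbf X')\|_*+\|\mathbf P_\omega(\mathbf X')\mathbf E\mathbf Q_\omega(\mathbf X)\|_*. \tag{4}
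$$
Write $\mathbf H(\theta)=\mathcal H(\mathbf A(\theta))$ and $\mathbf R(\theta)=\mathbf R_\omega(\mathbf A(\theta))$. Then
$$
\mathbf H(\theta)=\mathcal H(\mathbf A_0)+\mathbf Ye^{\mathrm i\theta}+\mathbf Y^*e^{-\mathrm i\theta},\qquad2\mathbf Y=\mathcal H(\mathbf A_1)-\mathrm i\mathcal H(\mathbf A_2).
$$
The map $\mathcal H$ repeats each singular value twice, so (2) gives $K_\omega(2\mathbf Y)\le2K_\omega(\mathbf A_1)+2K_\omega(\mathbf A_2)$. By (4), it suffices to prove
$$
\int_0^{2\pi}\|\mathbf R\mathbf H'\mathbf R\|_*\,\frac{d\theta}{2\pi}\le\frac{K_\omega(2\mathbf Y)}{\omega^2}. \tag{5}
$$

**Step 2: A Finite-Rank Commutator.** Let $\mathbf H$ and $\mathbf R$ act by multiplication on $L^2([0,2\pi],d\theta/2\pi;\mathbb C^{m+n})$. Let $\Pi$ be the orthogonal projection onto the non-negative Fourier frequencies. For $\psi=\sum_l\psi_le^{\mathrm il\theta}$, the commutator $\mathcal C=\Pi\mathbf H-\mathbf H\Pi$ acts by
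$$
\mathcal C\psi=\mathbf Y\psi_{-1}-e^{-\mathrm i\theta}\mathbf Y^*\psi_0.
$$
Its non-zero singular values are those of $\mathbf Y$, each repeated twice. Define
$$
\mathcal T=\mathbf R\,\mathcal C\,\mathbf R=\mathbf R\Pi-\Pi\mathbf R.
$$

**Step 3: Two Bounds on the Singular Values.** The first expression for $\mathcal T$ gives $\sigma_j(\mathcal T)\le\sigma_j(\mathcal C)/\omega^2$. For the second, put $\widetilde{\mathbf R}=\mathbf R-\mathrm i/(2\omega)$. For real $\lambda$, the number $(\lambda-\mathrm i\omega)^{-1}-\mathrm i/(2\omega)$ has modulus $1/(2\omega)$. Hence $\|\widetilde{\mathbf R}\|_{\rm op}=1/(2\omega)$. The operator
$$
\mathcal T=(1-\Pi)\widetilde{\mathbf R}\Pi-\Pi\widetilde{\mathbf R}(1-\Pi)
$$
is block anti-diagonal, so $\|\mathcal T\|_{\rm op}\le1/(2\omega)$. Combining the two bounds,
$$
\|\mathcal T\|_*\le2\sum_j\min\Big\{\frac{\sigma_j(\mathbf Y)}{\omega^2},\frac1{2\omega}\Big\}=\frac{K_\omega(2\mathbf Y)}{\omega^2}.
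$$

**Step 4: The Diagonal of the Kernel.** The integral kernel of $\mathcal T$ is
$$
\mathbf R(\theta)\big(\mathbf Ye^{\mathrm i\varphi}-\mathbf Y^*e^{-\mathrm i\theta}\big)\mathbf R(\varphi).
$$
At $\varphi=\theta$ it equals $-\mathrm i\mathbf R\mathbf H'\mathbf R$. It is a sum of two products of a function of $\theta$ and a function of $\varphi$, so traces can be computed on the diagonal. For every measurable $\mathbf V(\theta)$ with $\|\mathbf V(\theta)\|_{\rm op}\le1$,
$$
\Big|\int_0^{2\pi}\operatorname{tr}(\mathbf V\mathbf R\mathbf H'\mathbf R)\,\frac{d\theta}{2\pi}\Big|=|\operatorname{tr}(\mathbf V\mathcal T)|\le\|\mathcal T\|_*.
$$
Choosing $\mathbf V(\theta)$ as the adjoint of the polar factor of $\mathbf R\mathbf H'\mathbf R$ proves (5). ∎

### A.2 Proof of Theorem 4.2

Apply Lemma 4.1 with $(\mathbf A_0,\mathbf A_1,\mathbf A_2)=(\mathbf M_0,\mathbf N,\mathbf N')$. By Gaussian rotation invariance, $(\mathbf A(\theta),\mathbf A'(\theta))$ has the law of $(\mathbf M,\mathbf N')$ for every $\theta$. Taking expectations gives the first inequality.

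Given $\mathbf M$, we have $q_d=\sqrt{\pi/2}\ \mathbb E_{\mathbf N'}|\boldsymbol u_d^\top\mathbf N'\boldsymbol v_d|$. Inequality (3) then gives the second inequality, with constant $4\sqrt{\pi/2}=\sqrt{8\pi}$.

Finally, $K_\omega(\mathbf N)\le K_\omega(2\mathbf N)\le K_\omega(\mathbf M_0+\mathbf N)+K_\omega(\mathbf M_0-\mathbf N)$. Both matrices on the right have the law of $\mathbf M$. ∎

### A.3 Proof of Corollary 4.3

The matrix $\mathbf N'-\bar{\mathbf P}\mathbf N'\bar{\mathbf Q}$ has rank at most $2r$. Therefore
$$
\|\bar{\mathbf P}\mathbf N'\bar{\mathbf Q}\|_*+2\omega r\ge\operatorname{tail}_{2r}(\mathbf N')+2\omega r\ge K_\omega(\mathbf N').
$$
For the head of $\mathbf N$, we have $\omega r\le K_\omega(\mathbf N)$. The matrices $\bar{\mathbf P}\mathbf P_\omega(\mathbf N)^{-1}$ and $\mathbf Q_\omega(\mathbf N)^{-1}\bar{\mathbf Q}$ have norm at most $\sqrt2$. Theorem 4.2 with $\mathbf M_0=0$ bounds the cost by $4\kappa(\omega)+2\kappa(\omega)$. ∎

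### A.4 Proof of Corollary 4.5

The function $\kappa$ is continuous and non-decreasing, with limits $0$ and $\kappa_\infty$. This gives the ordering of the $s_d$. By (1), the expectation is at most
$$
\int_0^\gamma\mathbb E\sum_{d:\,s_d\ge y}q_d\,dy.
$$
For $y\le1$, the integrand is at most $\sqrt{\pi/2}\,\kappa_\infty$, because $\sum_d|\boldsymbol u_d^\top\mathbf N'\boldsymbol v_d|\le\|\mathbf N'\|_*$. For $1<y\le\gamma$, let $\omega_y$ be the largest solution of $\kappa(\omega_y)=\kappa_\infty/y$. Then $s_d\ge y$ exactly when $\sigma_d\le\omega_y$. Theorem 4.2 bounds the integrand by $\sqrt{8\pi}\,\kappa_\infty/y$. Integration completes the proof. ∎

## Appendix B: Proof of the distribution-free law

We use the cotype-2 inequality for the nuclear norm (Tomczak-Jaegermann, 1974). For matrices $\mathbf T_i$ of any common size and independent uniform signs $e_i$,
$$
\sum_i\|\mathbf T_i\|_*^2\le C\,\mathbb E\Big\|\sum_ie_i\mathbf T_i\Big\|_*^2. \tag{6}
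$$

**Step 1: Rotating the Cube.** Index the standard basis of $(\mathbb R^2)^{\otimes J}$ by $x\in\{\pm1\}^J$. Let $Z_i$ multiply the basis vector $x$ by $x_i$, and let $X_i$ send it to $x^i$. Put $\bar{\mathbf M}=\mathbf M_0+\frac12\sum_i\mathbf G_i$. For fixed signs $e_i$, define
$$
\mathbf A(\theta)=\bar{\mathbf M}\otimes\mathbf I+\frac12\sum_i\mathbf G_i\otimes(Z_i\cos\theta+e_iX_i\sin\theta).
$$
The matrix $\mathbf A(0)$ is block diagonal with blocks $\mathbf M(x)$. Let $U_\theta$ rotate the $i$-th tensor factor through the angle $e_i\theta/2$, for every $i$. Then
$$
\mathbf A(\theta+\varphi)=(\mathbf I\otimes U_\theta)\,\mathbf A(\varphi)\,(\mathbf I\otimes U_\theta)^\top.
$$
The integrand in Lemma 4.1 is therefore constant in $\theta$. The same rotation shows that the coefficients of $\cos\theta$ and $\sin\theta$ have equal singular values. Each has clipped norm $2^J\mathbb EK_\omega(\mathbf S/2)$.

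**Step 2: Part (i).** Put $\mathbf T_i=\mathbf P_\omega(\mathbf A(0))(\mathbf G_i\otimes X_i)\mathbf Q_\omega(\mathbf A(0))$. Evaluating the constant integrand at $\theta=0$ gives
$$
\Big\|\sum_ie_i\mathbf T_i\Big\|_*\le4\cdot2^J\,\mathbb EK_\omega(\mathbf S)\qquad\text{for all signs }e_i.
$$
The only non-zero blocks of $\mathbf T_i$ are in positions $(x,x^i)$, so $\|\mathbf T_i\|_*=2^Ja_i(\omega)$. Inequality (6) proves (i).

**Step 3: Stability of the Resolvent.** Let $\boldsymbol\Delta_i(w)=\mathbf R_w(\mathbf M(x))-\mathbf R_w(\mathbf M(x^i))$. The resolvent identity and (4) give $\mathbb E\|\boldsymbol\Delta_i(w)\|_*=2a_i(w)/w^2$. By (i) and Cauchy–Schwarz,
$$
\frac1J\sum_i\mathbb E\|\boldsymbol\Delta_i(w)\|_*\le\frac C{\sqrt J}\,\phi(w),\qquad\phi(w)=\frac{\mathbb EK_w(\mathbf S)}{w^2}. \tag{7}
$$
The function $\phi$ is non-increasing. The integral $\int_\omega^\infty\min\{\sigma,w\}w^{-2}dw$ equals $\sigma/\omega$ for $\sigma\le\omega$ and $1+\log(\sigma/\omega)$ otherwise. Both this integral and $\min\{\sigma/\omega,1\}$ are at most $2\log(1+\sigma/\omega)$. Hence
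$$
\omega\phi(\omega)\le2D_\omega,\qquad\int_\omega^\infty\phi(w)\,dw\le2D_\omega. \tag{8}
$$

**Step 4: Part (ii).** The upper-right block of $\mathbf R_w(\mathbf M)$ is $\mathbf M(\mathbf M^\top\mathbf M+w^2\mathbf I)^{-1}$, and
$$
\mathbf O_\omega(\mathbf M)=\frac2\pi\int_0^\infty\mathbf M\big(\mathbf M^\top\mathbf M+(\omega^2+y^2)\mathbf I\big)^{-1}dy.
$$
Apply (7) at $w=\sqrt{\omega^2+y^2}\ge\max\{\omega,y\}$ and integrate using (8).

**Step 5: Part (iii).** Write $\mathbf G_i=\boldsymbol y\boldsymbol z^\top$ and $\mathbf M_+=\mathbf M+\mathbf G_i$. Put
$$
\boldsymbol\Gamma=\mathbf M^\top\mathbf M+\omega^2\mathbf I,\qquad\boldsymbol\Gamma_+=\mathbf M_+^\top\mathbf M_++\omega^2\mathbf I,\qquad\rho=\det\boldsymbol\Gamma_+/\det\boldsymbol\Gamma.
$$
By Cramer's rule, $(\boldsymbol z^\top\boldsymbol\Gamma^{-1}\boldsymbol z)\det\boldsymbol\Gamma$ is $|\boldsymbol z|^2$ times the determinant of the compression of $\boldsymbol\Gamma$ to $\boldsymbol z^\perp$. The matrices $\mathbf M$ and $\mathbf M_+$ agree on $\boldsymbol z^\perp$, so $\boldsymbol\Gamma_+$ has the same compression. It follows that $|\mathbf Q_\omega(\mathbf M)\boldsymbol z|^2=\rho\,|\mathbf Q_\omega(\mathbf M_+)\boldsymbol z|^2$, and thus
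$$
\|\mathbf P_\omega(\mathbf M)\mathbf G_i\mathbf Q_\omega(\mathbf M)\|_*=\sqrt\rho\ \|\mathbf P_\omega(\mathbf M)\mathbf G_i\mathbf Q_\omega(\mathbf M_+)\|_*. \tag{9}
$$
The last norm has expectation at most $\frac2J\sum_ia_i(\omega)\le C\,\mathbb EK_\omega(\mathbf S)/\sqrt J$.

The lower-right block of $\mathbf R_w(\mathbf M)$ is $\mathrm iw(\mathbf M^\top\mathbf M+w^2\mathbf I)^{-1}$. Differentiate the log-determinant ratio in the level $w$, and note that it vanishes as $w\to\infty$. This gives
$$
|\log\rho|\le2\int_\omega^\infty\|\boldsymbol\Delta_i(w)\|_*\,dw.
$$
The right side does not depend on $x_i$. By (7) and (8), $\mathbb E|\log\rho|\le CD_\omega/\sqrt J$, so $\Pr[\rho>4]\le CD_\omega/\sqrt J$. Markov's inequality for the last norm in (9) finishes the proof. ∎

## Appendix C: Convergence proof for Trimmed Muon

### C.1 Setup and notation

Fix an iterate $\mathbf W$ with $f(\mathbf W)\le f(\mathbf W_1)$. Write $\mathbf g=\nabla f(\mathbf W)$, $q=q_{\mathbf W}$ and $\nu=\nu_r/\sqrt B$. In step 1 of the algorithm, $\mathbf M=\mathbf g+\tau\mathbf N$, where $\mathbf N$ has the oracle's noise law and is independent of $\tau$. In this appendix, put $a_j=\langle\mathbf g,\mathbf O_j\rangle$ and $b_j=q(\mathbf O_j)$.

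Set $A=700$, $p=(A+3)r$ and $\ell=\lceil\log_2(2+2\sqrt{T_\epsilon})\rceil$. Take $C$ in Theorem 5.3 large enough that
$$
\epsilon\ge17A\nu,\qquad k\ge2r+\ell p.
$$

### C.2 Existence of a good split

**Lemma C.1.** *If $\operatorname{tail}_k(\mathbf g)>\epsilon$, then with probability at least $1/2$ some $j$ satisfies $a_j\ge\epsilon/2$ and $b_j\le a_j/4$.*

*Proof.* If $r=0$, take $j=0$. Then $a_0\ge\|\mathbf g\|_*-4\|\mathbf N\|_*$ and $b_0\le\sqrt{\pi/2}\,\nu$. With probability at least $7/8$ we have $\|\mathbf N\|_*\le8\nu$, which suffices. Now let $r\ge1$.

**Step 1: The Trimmed Gradient Is Bounded.** Minimising the bound in Assumption 5.2 along any direction $\mathbf O$ gives
$$
\langle\mathbf g,\mathbf O\rangle\le\alpha\|\mathbf O\|_{\rm op}+\beta q(\mathbf O),\qquad\alpha=\sqrt{2\mathcal DL_0},\quad\beta=\sqrt{2\mathcal DL_1B}.
$$
Write $\mathbf N=\mathcal A\boldsymbol\xi$ for a linear map $\mathcal A$ and a standard Gaussian vector $\boldsymbol\xi$. The right side above is the support function of the compact convex set
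$$
\{\mathbf g_0+\mathcal A\boldsymbol y:\ \|\mathbf g_0\|_*\le\alpha,\ |\boldsymbol y|\le\beta\}.
$$
Hence $\mathbf g$ belongs to this set.

For a unit vector $\boldsymbol e$, the reflection $\tilde{\boldsymbol\xi}=\boldsymbol\xi-2\langle\boldsymbol\xi,\boldsymbol e\rangle\boldsymbol e$ is standard Gaussian, and $2\langle\boldsymbol\xi,\boldsymbol e\rangle\mathcal A\boldsymbol e=\mathcal A\boldsymbol\xi-\mathcal A\tilde{\boldsymbol\xi}$. Applying (2) and taking expectations gives $\operatorname{tail}_{2r}(\mathcal A\boldsymbol e)\le\sqrt{\pi/2}\,\nu\le\epsilon$. Therefore
$$
\operatorname{tail}_{2r}(\mathbf g)\le\alpha+\beta\epsilon\le2\epsilon\sqrt{T_\epsilon}.
$$

**Step 2: Choosing the Split.** Consider $\operatorname{tail}_i(\mathbf g)$ at $i=2r,2r+p,\dots,2r+\ell p$. If it halved at every step, its last value would be at most $\epsilon$, contrary to the hypothesis. So for some $i$ with $i+p\le k$,
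$$
S:=\operatorname{tail}_{i+p}(\mathbf g)\ge\tfrac12\operatorname{tail}_i(\mathbf g),\qquad S>\epsilon.
$$
The singular values of $\mathbf g$ with indices $i+1,\dots,i+p$ sum to at most $S$. Put $j=i+p-r$, which is less than $m$. Then
$$
\sigma_{j-2r+1}(\mathbf g)=\sigma_{i+Ar+1}(\mathbf g)\le\frac S{Ar}.
$$
Set $\omega=(S/A+16\nu)/r$. This level does not depend on $\mathbf N$ or $\tau$, and
$$
\mathbb EK_\omega(\mathbf N)\le r\omega+\nu\le2S/A. \tag{10}
$$

**Step 3: The Signal in the Bulk.** With probability at least $7/8$, we have $\operatorname{tail}_r(\mathbf N)\le8\nu$. On this event $\sigma_{2r+1}(\mathbf N)\le8\nu/r$. Weyl's inequality and (2) then give
$$
\sigma_{j+1}(\mathbf M)\le\sigma_{j-2r+1}(\mathbf g)+2\sigma_{2r+1}(\mathbf N)\le\omega,
$$
$$
\langle\mathbf M,\mathbf O_j\rangle=\operatorname{tail}_j(\mathbf M)\ge S-16\nu\ge S-S/A.
$$
In particular, $\mathbf O_j$ uses only directions with $\sigma_d\le\omega$.

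**Step 4: In-Sample Refitting.** For fixed $\mathbf N$, apply Lemma 4.1 to $\mathbf A(\theta)=\mathbf g+(\frac32+\frac12\cos\theta)\mathbf N$. This path traverses $1\le\tau\le2$ twice, so
$$
\int_1^2\|\mathbf P_\omega(\mathbf g+\tau\mathbf N)\,\mathbf N\,\mathbf Q_\omega(\mathbf g+\tau\mathbf N)\|_*\,d\tau\le\pi K_\omega(\mathbf N).
$$
By (3), (10) and Markov's inequality, with probability at least $7/8$,
$$
\sum_{d:\,\sigma_d\le\omega}|\boldsymbol u_d^\top(\tau\mathbf N)\boldsymbol v_d|\le64\pi S/A.
$$

**Step 5: Out-of-Sample Curvature.** Given $\tau$, apply Theorem 4.2 to the noise $\tau\mathbf N$. Its root curvature is $\tau q$, and $K_\omega(\tau\mathbf N)\le\tau K_\omega(\mathbf N)$. By (10), $\mathbb E\sum_{\sigma_d\le\omega}q_d\le2\sqrt{8\pi}\,S/A$. With probability at least $7/8$, this sum is at most $81S/A$.

The events of Steps 3–5 hold together with probability at least $5/8$. On their intersection,
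$$
a_j=\langle\mathbf M-\tau\mathbf N,\mathbf O_j\rangle\ge S\Big(1-\frac{1+64\pi}A\Big)\ge\frac S2,\qquad b_j\le\frac{81S}A\le\frac S8.
$$
This proves the lemma. ∎

### C.3 Proof of Theorem 5.3

**Step 1: The Probes Are Accurate.** Given $\mathbf W_t$ and $\mathbf M$, the held-out inner products for index $j$ are independent $\mathcal N(a_j,b_j^2)$ variables. Apply Gaussian and chi-squared tail bounds, with a union bound over the $mT$ pairs $(t,j)$. With probability at least $1-\delta/2$, all pairs satisfy
$$
|\hat a_j-a_j|\le b_j/2,\qquad b_j^2/2\le\hat b_j^2\le2b_j^2.
$$
Call this event $\mathcal E$.

**Step 2: Every Accepted Step Decreases the Loss.** On $\mathcal E$, an index with $\hat a_j>2\hat b_j$ has $a_j\ge\hat a_j/2$ and $L_0+L_1Bb_j^2\le2\hat\Lambda_j$. Since $\|\mathbf O_j\|_{\rm op}=1$, Assumption 5.2 gives
$$
f(\mathbf W_t)-f(\mathbf W_{t+1})\ge\frac{\hat a_j^2}{8\hat\Lambda_j}-\frac{\hat a_j^2}{16\hat\Lambda_j}=\frac{\hat a_j^2}{16\hat\Lambda_j}.
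$$

**Step 3: A Good Split Gives a Fixed Decrease.** On $\mathcal E$, an index from Lemma C.1 has $\hat a_j\ge7a_j/8>2\hat b_j$ and $\hat a_j\ge7\epsilon/16$. It is therefore eligible, and
$$
\hat\Lambda_j/\hat a_j^2\le6(L_0/\epsilon^2+L_1B).
$$
The chosen index scores at least as well. The loss thus falls by at least $[96(L_0/\epsilon^2+L_1B)]^{-1}$. On $\mathcal E$ this can happen at most $96T_\epsilon$ times.

**Step 4: Counting Iterations.** Call $t$ *active* if $f(\mathbf W_t)\le f(\mathbf W_1)$ and $\operatorname{tail}_k(\nabla f(\mathbf W_t))>\epsilon$. Given the past, an active iteration has a good split with probability at least $1/2$. By the Azuma–Hoeffding inequality, the probability that there are at least $s$ active iterations and that fewer than $s/4$ of the first $s$ have a good split is at most $e^{-s/8}$.

Take $s$ to be the least integer above $384T_\epsilon+8\log(2/\delta)$. With probability at least $1-\delta$, the event $\mathcal E$ holds and there are fewer than $s$ active iterations. On $\mathcal E$ the loss never increases, so every iterate that violates the conclusion is active. ∎

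## Appendix D: Proof of the separation

**Step 1: The Instance.** Start from the zero matrix, and let
$$
y(\mathbf W)=\frac1{m-1}\sum_{d\ge2}W_{dd},\qquad f(\mathbf W)=\frac{v^2}2W_{11}^2+\frac12\big(y(\mathbf W)-1\big)^2,\qquad\mathbf N=\frac{v\xi}{\sqrt B}\boldsymbol e_1\boldsymbol e_1^\top.
$$
We have $|y(\mathbf O)|\le\|\mathbf O\|_{\rm op}$ and $Bq(\mathbf O)^2=v^2O_{11}^2$. The assumptions therefore hold with the stated constants. Every stochastic gradient has the form $\operatorname{diag}(z,c\mathbf I)$, so the buffer has the form $\operatorname{diag}(z_t,c_t\mathbf I)$.

**Step 2: The Sharp Direction Is the Head.** While the loss has stayed at most $F$, we have $|c_t|\le\sqrt{2F}$. Given the past, $c_t$ is fixed and $z_t$ is Gaussian with standard deviation $(1-\mu)v/\sqrt B$. So $|z_t|\le|c_t|$ has conditional probability at most $\sqrt{2FB}/((1-\mu)v)$. By a union bound, with probability at least $3/4$ this occurs at no such step $t\le T$.

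**Step 3: The Head Limits the Bulk.** On that event, suppose $f(\mathbf W_t)\le F$ for all $t\le T$. The leading direction is always $\pm\boldsymbol e_1\boldsymbol e_1^\top$, and no other direction changes $W_{11}$. Since $|W_{11}|\le\sqrt{2F}/v$ at each iterate, every step between these iterates has $|s_1|\le2\sqrt{2F}/v$. It therefore changes $y$ by at most $2\gamma\sqrt{2F}/v$. The bound on $T$ gives $y(\mathbf W_t)\le1/2$ for all $t\le T$. Hence, for $k\le(m-1)/2$,
$$
\operatorname{tail}_k(\nabla f(\mathbf W_t))\ge\frac{m-1-k}{m-1}\,|1-y(\mathbf W_t)|\ge\frac14.
$$
This proves Theorem 5.4. ∎
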